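# Attainable Convergence Curves and Sharp Estimates for a Generalized Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We characterize the sequences of residual and error norms which the minimal residual method can produce, in exact arithmetic, on real systems $(I+S)w=b$ with $S$ skew-symmetric and $\|S\|\le\Lambda$. The residual bound of Freund and Ruscheweyh is then refined in three ways, one of which is sharp for every history of earlier residual norms. The Chebyshev estimate that Strikwerda proved for residuals at even steps is shown to hold for the error at every step, with no condition number factor. The worst relative error after $k$ steps, over all dimensions, is expressed exactly as a maximum over two real parameters, and its asymptotic constant is found in closed form.

AMS (MOS) Subject Classification: 65F10

Key Words: Minimal Residual Method, Non-symmetric Systems, Worst-Case Convergence

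## SIGNIFICANCE AND EXPLANATION

A real linear system whose symmetric part is positive definite and easy to invert can be solved by a short recurrence that minimizes the residual. The usual estimates for this iteration ignore what has been observed during the computation. When they are converted into error estimates, they also lose a factor that grows with the skew-symmetric part. Both defects are removed here, with the error measured in the norm defined by the symmetric part.

## 1. Introduction

This paper concerns the rate of convergence of the generalized conjugate gradient method of Strikwerda (1981) for

$$Aw=(I+S)w=b,\tag{1.1}$$

where $S$ is real and skew-symmetric, with spectral radius at most $\Lambda>0$. The method minimizes the residual over Krylov spaces, so its iterates agree with those of Rapoport (1978). Let $r^k$ and $e^k$ be the residual and the error after $k$ steps, and put

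$$\rho=\Lambda/(1+\sqrt{1+\Lambda^2}).$$

Strikwerda's main estimate, his Theorem 4.2, is $|r^k|/|r^0|\le2\rho^k/(1+\rho^{2k})$ for even $k$ and for $k=1$, with weaker bounds for the other odd $k$. Freund and Ruscheweyh (1986) solved the underlying polynomial problem, which gives

$$|r^k|\le\frac{2\rho^k}{1+\rho^2}\,|r^0|,\qquad k\ge1.\tag{1.2}$$

See also Szyld and Widlund (1993) and Güdücü et al. (2022). The best error estimate for this method that we know of comes from (1.2) and $|e^k|\le|r^k|\le\sqrt{1+\Lambda^2}\,|e^k|$. It reads

$$|e^k|\le(1+\sqrt{1+\Lambda^2})\,\rho^k|e^0|.\tag{1.3}$$

For the related Galerkin method of Concus, Golub and Widlund, Eisenstat (1983) bounded the errors directly. Higgins, Reed and Szyld (2026) compare the residuals of the two methods.

For one prescribed $k$, with nothing known but $\Lambda$, (1.2) cannot be improved. We go beyond it by describing all possible convergence curves in section 3. Section 4 draws the following conclusions.

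- There is a sharp bound for $|r^k|$ given any initial segment of residual norms, and a refinement of (1.2) in terms of $|e^0|/|r^0|$.
- The constant $2/(1+\rho^2)$ in (1.2) may be replaced by any number greater than its square root, except at a number of steps bounded independently of the system.
- For all $k\ge1$, $|e^k|/|e^0|\le2\rho^k/(1+\rho^{2k})$.
- The worst relative error is an explicit maximum over two parameters. For fixed $\Lambda$ it is asymptotic to $C(\Lambda)\rho^k$, where $C$ decreases from $2$ to $8/\sqrt{27}$ as $\Lambda$ increases.

Arithmetic is exact throughout, and worst cases are taken over all finite dimensions.

Several classical ideas are used. Prescribed convergence curves were studied for GMRES, without a norm constraint, by Greenbaum, Pták and Strakoš (1996). Our positivity test is a form of the chain sequence criterion of Wall (1948). The nested intervals of section 3 are analogues of Weyl's nested circles (Akhiezer 1965), and Lemma 3.3(a) is the reverse triangle inequality of the de Sitter plane. The recurrence in Theorem 4.4 is the integrable map of McMillan (1971).

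## 2. Representation of the Method

Starting from $p^0=r^0=b-Aw^0\ne0$, the algorithm is

$$w^{k+1}=w^k+\alpha_kp^k,\qquad r^{k+1}=r^k-\alpha_kAp^k,\qquad p^{k+1}=r^{k+1}-\beta_kp^k,\tag{2.1}$$

with $\alpha_k=|r^k|^2/|Ap^k|^2$ and $\beta_k=1-\alpha_k$. We quote two facts from Strikwerda (1981, (2.15) and (3.5)): $\beta_k=|r^{k+1}|^2/|r^k|^2$, and $(r^k,Ap^j)=0$ for $j<k$.

Thus $r^k$ is the shortest vector in $r^0+A\mathcal K_k$, where $\mathcal K_k=\operatorname{span}(r^0,\dots,S^{k-1}r^0)$. It first vanishes at $k=n$, the dimension of the full Krylov space. An application of (2.1) with $\|S\|\le\Lambda$ will be called a *run*, and $n$ its length.

The Lanczos process gives orthonormal vectors $q_0=r^0/|r^0|,q_1,\dots,q_{n-1}$ with

$$Sq_j=a_jq_{j-1}-a_{j+1}q_{j+1},\qquad a_0=a_n=0,\quad a_1,\dots,a_{n-1}>0.\tag{2.2}$$

Define positive numbers by $u_0=1/|r^0|$ and $a_{j+1}u_{j+1}=u_j+a_ju_{j-1}$, and let $K_j=u_0^2+\dots+u_j^2$. The recurrence is equivalent to

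$$K_j=a_{j+1}u_ju_{j+1},\qquad 0\le j\le n-2.\tag{2.3}$$

For $k<n$, the vector $\sum_{j\le k}u_jq_j$ spans the orthogonal complement of $A\mathcal K_k$ in $\mathcal K_{k+1}$. Its inner product with $r^0$, and hence with $r^k$, is $1$. This gives the familiar formulas

$$r^k=K_k^{-1}\sum_{j\le k}u_jq_j,\qquad |r^k|^2=1/K_k.\tag{2.4}$$

Put

$$f_k=u_kq_k+u_{k-2}q_{k-2}+\cdots,\qquad F_k=|f_k|^2,\qquad F_{-1}=0,$$

$$z_k=|r^k|^2-|r^{k+1}|^2+|r^{k+2}|^2-\cdots .$$

Then $F_k+F_{k-1}=K_k$ and $z_k+z_{k+1}=1/K_k$ for $k<n$.

**Theorem 2.1**

*The error norms decrease strictly until they vanish, and for $k<n$*

$$|e^k|^2=z_k+F_{k-1}(z_{k+1}^2-z_k^2).\tag{2.5}$$

*In particular $|e^0|^2=z_0$.*

**Proof**

By (2.1), $K_{k+1}p^{k+1}=K_{k+1}r^{k+1}-K_kp^k$, so $p^k=f_k/K_k$. Therefore

$$e^k=w-w^k=\sum_{j=k}^{n-1}\bigl(|r^j|^2-|r^{j+1}|^2\bigr)f_j .$$

The coefficients are positive and $(f_i,f_j)\ge0$. This gives the strict decrease, by the argument of Hestenes and Stiefel (1952).

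For $j\ge k$, $(f_j,r^k)$ is $F_k/K_k$ if $j-k$ is even and $F_{k-1}/K_k$ otherwise. Since $S$ is skew-symmetric,

$$|e^k|^2=(e^k,r^k)=(F_kz_k+F_{k-1}z_{k+1})/K_k .$$

Substituting $F_k=K_k-F_{k-1}$ and $1/K_k=z_k+z_{k+1}$ gives (2.5). ∎

## 3. Relations Among the Norms

Define $\tau>0$ by $\sinh\tau=1/\Lambda$, and write

$$s=\sinh\tau,\qquad c=\cosh\tau,\qquad \gamma=c^{-2}=\Lambda^2/(1+\Lambda^2).$$

Then $\rho=e^{-\tau}$ and $c\rho=(1+\rho^2)/2$. By (2.5) the residual norms determine the error norms, so the next theorem characterizes both.

**Theorem 3.1**

*Positive numbers $K_0,\dots,K_{n-1}$ are the values $|r^j|^{-2}$ of a run of length $n$ if and only if the recurrence*

$$N_0=0,\qquad (K_j-N_j)(N_{j+1}-K_j)=s^2K_j^2\quad(0\le j\le n-2)\tag{3.1}$$

*gives*

$$N_j<K_j\quad(j\le n-2),\qquad N_{n-1}\le K_{n-1}.\tag{3.2}$$

**Proof**

Let $T$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $a_j$. The matrix in (2.2) is unitarily similar to $iT$, and the spectrum of $T$ is symmetric about $0$. Its norm is therefore at most $\Lambda$ exactly when $I-sT$ is positive semidefinite.

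By strict interlacing, this holds exactly when the pivots $\pi_0=1$, $\pi_{j+1}=1-s^2a_{j+1}^2/\pi_j$ are positive, except that the last may vanish. By (2.3) and induction, $\pi_ju_j^2=K_j-N_j$. This proves necessity.

Conversely, (3.1) and (3.2) give $K_{j+1}\ge N_{j+1}>K_j$. Put $u_j=\sqrt{K_j-K_{j-1}}$, with $K_{-1}=0$. Define $a_j$ by (2.3) and $S$ by (2.2), and take $r^0=q_0/u_0$. The pivot test gives $\|S\|\le\Lambda$, and (2.4) gives the required norms. ∎

These conditions have a more symmetric form. A *chain ending at $k\ge1$* consists of numbers $x_0>\dots>x_k\ge0$ and $y_1>\dots>y_k\ge0$ such that

$$\begin{aligned}x_0-x_1&=s^2(x_1+y_1),\\ (x_j-x_{j+1})(y_j-y_{j+1})&=s^2(x_j+y_j)(x_{j+1}+y_{j+1}),\qquad1\le j<k.\end{aligned}\tag{3.3}$$

The *marked* coordinate at index $j$ is $x_j$ for even $j$ and $y_j$ for odd $j$. We require the last marked coordinate to be positive.

For a chain and $j\ge1$, write $N_j=1/(x_j+y_j)$ and $D_j=x_0-x_j$. Define $l_1=N_1$, $m_1=0$ and

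$$l_{j+1}-l_j=N_jN_{j+1}(y_j-y_{j+1}),\qquad m_{j+1}-m_j=N_jN_{j+1}(x_j-x_{j+1}).\tag{3.4}$$

Then $l_j+m_j=N_j$. Let $G_j$ be $m_j$ for even $j$ and $l_j$ for odd $j$.

**Theorem 3.2**

*A run of length $n\ge2$ determines a chain ending at $n-1$, with marked coordinates $z_j$ and with the numbers $N_j$ of (3.1). Every chain arises in this way. Moreover*

$$|e^0|^2=x_0,\qquad |e^k|^2=z_k+\gamma G_k(z_{k+1}^2-z_k^2)\quad(1\le k<n).\tag{3.5}$$

**Proof**

The unmarked coordinate at $j\ge1$ must be $1/N_j-z_j$. From index $j$ to $j+1$, the coordinate marked at $j$ then drops by $1/K_j-1/N_{j+1}$. For $j\ge1$ the other drops by $1/N_j-1/K_j$.

So the decrements are positive exactly when $N_j<K_j<N_{j+1}$, and (3.3) is equivalent to (3.1). Since $z_{n-1}=1/K_{n-1}$, the last unmarked coordinate is non-negative exactly when $N_{n-1}\le K_{n-1}$. Hence a run gives a chain.

Given a chain, let $z_j$ be its marked coordinates, $z_n=0$, and $K_j=1/(z_j+z_{j+1})$. The same computation verifies the conditions of Theorem 3.1.

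Finally, (3.4) and (3.1) give

$$G_j+G_{j+1}=N_j+N_jN_{j+1}(1/N_j-1/K_j)=c^2K_j .$$

As $G_1=N_1=c^2K_0$, it follows that $G_j=c^2F_{j-1}$. Thus (2.5) becomes (3.5). ∎

Relations (3.3) and (3.4) involve only the decrements and the sums $x_j+y_j$. Once these are fixed up to index $k$, any marked coordinate in $(0,1/N_k]$ therefore gives a chain ending at $k$.

Identify a pair $J=(x,y)$, where $x+y>0$, with the interval $[-y,x]$. For $J\supseteq J'=(x',y')$ define $d=d(J,J')\ge0$ by either of the equivalent formulas

$$\sinh^2d=\frac{(x-x')(y-y')}{(x+y)(x'+y')},\qquad \cosh^2d=\frac{(x+y')(x'+y)}{(x+y)(x'+y')}.\tag{3.6}$$

Consecutive pairs $(x_j,y_j)$ of a chain are at distance $\tau$. By (3.4), so are consecutive pairs $(l_j,m_j)$, which form an increasing sequence of intervals.

**Lemma 3.3**

*(a) If $J\supseteq J'\supseteq J''$, then $d(J,J'')\ge d(J,J')+d(J',J'')$.*

*(b) If $d(J,J')=i\tau$ for an integer $i\ge1$, then $J$ and $J'$ can be joined by $i$ nested steps, each of distance $\tau$.*

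**Proof**

By the addition formula,

$$\sinh\bigl(d(J,J')+d(J',J'')\bigr)=\frac{\sqrt{X_1Y_1}+\sqrt{X_2Y_2}}{(x'+y')\sqrt{(x+y)(x''+y'')}},$$

where

$$X_1=(x-x')(x''+y'),\qquad X_2=(x'-x'')(x+y'),$$
$$Y_1=(y-y')(x'+y''),\qquad Y_2=(y'-y'')(x'+y).$$

We have $X_1+X_2=(x-x'')(x'+y')$ and $Y_1+Y_2=(y-y'')(x'+y')$. The Cauchy–Schwarz inequality now gives (a).

The expressions (3.6) are cross ratios of the four endpoints, so increasing Möbius maps of $J$ preserve them. Map $J$ affinely onto $[-1,1]$. Then translate in the variable $\operatorname{artanh}t$ so that $J'$ becomes $[-\lambda,\lambda]$. By (3.6), $\lambda=\rho^{2i}$. The preimages of $[-\rho^{2j},\rho^{2j}]$, $0\le j\le i$, prove (b). ∎

Apply (a) to $(x_0,y),(x_1,y_1),\dots,(x_k,y_k)$ and let $y\to\infty$. The first distance tends to $\tau$, and we obtain

$$N_kD_k\ge\sinh^2k\tau .\tag{3.7}$$

Applying (a) to the pairs $(l_i,m_i)$ gives

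$$l_km_k\ge N_jN_k\sinh^2(k-j)\tau,\qquad 1\le j\le k.\tag{3.8}$$

## 4. The Rate of Convergence

We treat the residuals first. In proving upper bounds we may assume $k<n$. Note that $N_j$ is computed by (3.1) from $\Lambda$ and $|r^0|,\dots,|r^{j-1}|$ alone.

**Theorem 4.1**

*For every run and $1\le j\le k$ with $j<n$,*

$$|r^k|^2\le\rho^{2(k-j)}/N_j.\tag{4.1}$$

*Equality holds for some run with the same $|r^0|,\dots,|r^{j-1}|$.*

*If $c\rho<\kappa<1$, then every run satisfies*

$$|r^k|\le\sqrt\kappa\,\frac{2\rho^k}{1+\rho^2}\,|r^0|\tag{4.2}$$

*for all $k\ge1$ with at most $1+\log(1/\kappa)/\log E(\kappa)$ exceptions, where*

$$E(\theta)=1+\frac{(\theta-c\rho)^2}{\theta(1-\theta)}.$$

*If $0<\kappa<c\rho$, the number of exceptions can be arbitrarily large.*

The case $j=1$ of (4.1) is (1.2). At $\kappa=c\rho$ the constant in (4.2) is $\sqrt{2/(1+\rho^2)}$.

**Proof**

Let $\theta_i=N_i/K_i$. For $1\le i\le n-2$, (3.1) gives

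$$\rho^2\frac{N_{i+1}}{N_i}=\frac{\rho^2(c^2-\theta_i)}{\theta_i(1-\theta_i)}=E(\theta_i)\ge1.\tag{4.3}$$

Together with $|r^k|^2\le1/N_k$, this proves (4.1). For equality, continue the given norms by $K_i=N_i/(c\rho)$ for $j\le i<k$ and $K_k=N_k$, and apply Theorem 3.1.

The sequence $V_k=\rho^{2k-2}N_k/N_1$ starts at $1$ and does not decrease, and (4.2) says that $\theta_k/V_k\le\kappa$. At an exception, therefore, $\theta_k>\kappa$ and $V_k<1/\kappa$. Since $E$ increases on $(c\rho,1)$, each exception before the last multiplies $V$ by at least $E(\kappa)$. This gives the count.

The extremal run for $j=1$ has $\theta_i/V_i=c\rho$ for all $1\le i<k$, which proves the last assertion. ∎

**Theorem 4.2**

*Let $\delta=2c^2(1-|e^0|^2/|r^0|^2)-1$, which lies in $[-1,1]$. For $k\ge2$ put $\varepsilon=\rho^{2k-2}$. If $|\delta|\ge\varepsilon$, then*

$$|r^k|\le\frac{2\rho^k}{1+\rho^2}\left(\frac{1-\delta^2}{1-\delta^2+(|\delta|-\varepsilon)^2}\right)^{1/2}|r^0|.\tag{4.4}$$

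*This is attained for every $\delta$ with $\varepsilon\le(-1)^{k-1}\delta<1$. Also, for every run and every $k\ge1$,*

$$|r^k|\le\frac{2\rho^k}{1-\rho^{2k}}\,|e^0|,\tag{4.5}$$

*and this is attained for every odd $k$.*

**Proof of (4.4)**

Scale so that $N_1=1$. Then $|r^0|^2=c^2$ and $y_1-x_1=\delta$. Put $\nu=x_k+y_k$, so that $|r^k|^2\le\nu\le\varepsilon$ by (4.3).

By Lemma 3.3(a), the distance from $(x_1,y_1)$ to $(x_k,y_k)$ is at least $(k-1)\tau$. Written out, this is the first inequality in

$$1+\nu^2-(\varepsilon+\varepsilon^{-1})\nu\ \ge\ (\delta-y_k+x_k)^2\ \ge\ (|\delta|-\nu)^2 .$$

The second holds because $|y_k-x_k|\le\nu\le|\delta|$. Hence

$$\nu\le\nu_*=\frac{\varepsilon(1-\delta^2)}{1+\varepsilon^2-2\varepsilon|\delta|},$$

which gives (4.4).

For equality take $(x_k,y_k)=(0,\nu_*)$ if $k$ is odd, and $(\nu_*,0)$ if $k$ is even. Under the sign condition this interval lies inside $\bigl(\frac{1-\delta}2,\frac{1+\delta}2\bigr)$, at distance exactly $(k-1)\tau$. Lemma 3.3(b), with $x_0=x_1+s^2$, supplies a chain ending at $k$. Its run has $|r^k|^2=\nu_*$.

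**Proof of (4.5)**

By (3.7), $|r^k|^2\le1/N_k\le x_0/\sinh^2k\tau$. The numbers

$$x_i=\tanh k\tau-\tanh i\tau,\qquad y_i=\coth i\tau-\tanh k\tau\tag{4.6}$$

satisfy (3.3), with $N_iD_i=\sinh^2i\tau$. For odd $k$ they form a chain ending at $k$, and its run gives equality. ∎

We turn to the errors. Let $W_k$ be the supremum of $|e^k|/|e^0|$ over all runs, and put

$$\Gamma=\max_{0\le g\le1}g(1-g)(1-\gamma g),\qquad C(\Lambda)=4\sqrt\Gamma .$$

The maximum occurs at $g=1/(1+\gamma+\sqrt{1-\gamma+\gamma^2})$. As $\Lambda$ goes from $0$ to $\infty$, $C$ decreases from $2$ to $8/\sqrt{27}$.

**Theorem 4.3**

*For every $k\ge1$,*

$$W_k\le\frac{2\rho^k}{1+\rho^{2k}},\tag{4.7}$$

*and for $1\le j<k$,*

$$\frac{C(\Lambda)\rho^k}{(1+\rho^{2j})(1+\rho^{2k-2j})}\le W_k\le\frac{C(\Lambda)\rho^k}{(1-\rho^{2j})(1-\rho^{2k-2j})}.\tag{4.8}$$

*In particular $W_k/\rho^k\to C(\Lambda)$ as $k\to\infty$.*

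**Proof of (4.7)**

Introduce the scale-free quantities

$$B=N_kD_k,\quad \mu=m_k/N_k,\quad \xi=N_kz_k,\quad \eta=N_kz_{k+1}.$$

Set $(g,\zeta)=(\mu,\xi)$ for even $k$, and $(g,\zeta)=(1-\mu,1-\xi)$ for odd $k$. Thus $g=G_k/N_k$ and $\zeta=N_kx_k$. By (3.5),

$$\frac{|e^k|^2}{|e^0|^2}=\frac{\xi+\gamma g(\eta^2-\xi^2)}{B+\zeta}.\tag{4.9}$$

Since $\xi+\eta=N_k/K_k\le1$, the numerator is at most

$$(1-\gamma g)\xi+\gamma g(1-\xi).\tag{4.10}$$

The numbers $U_i=l_i(x_0+y_i)$ satisfy $U_1=c^2$ and

$$U_{i+1}-U_i=(y_i-y_{i+1})\bigl[N_iN_{i+1}(x_0+y_{i+1})-l_i\bigr]\ge0,$$

because $N_{i+1}(x_0+y_{i+1})\ge1$ and $l_i\le N_i$. Hence $(1-\mu)(B+1)=U_k\ge c^2$.

Write (4.10) as a combination of $\zeta$ and $1-\zeta$. For either parity, the coefficient of $\zeta$ is at most $1$, and that of $1-\zeta$ is at most $1-\gamma(1-\mu)\le B/(B+1)$. So (4.10) is at most $(B+\zeta)/(B+1)$. By (3.7), the ratio (4.9) is at most $1/\cosh^2k\tau$, which is (4.7).

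**Proof of (4.8)**

Expression (4.10) is at most $\max\{1-\gamma g,\,1-\gamma(1-g)\}$. Its product with $g(1-g)$ is therefore at most $\Gamma$. For the denominator, (3.8) and (3.7) give

$$g(1-g)(B+\zeta)=\frac{l_km_k}{N_k}\,x_0\ge\sinh^2j\tau\,\sinh^2(k-j)\tau .$$

This proves the upper bound.

For the lower bound let $g$ be the maximizer defining $\Gamma$. Up to index $j$, use the sums and decrements of (4.6). Let $(l_k,m_k)$ move outward along the ray $G_k=gN_k$, starting where it first contains $(l_j,m_j)$. The distance between the two pairs varies continuously from $0$ to $\infty$, so we may stop when it equals $(k-j)\tau$.

Insert intermediate pairs by Lemma 3.3(b), and recover the decrements of $x$ and $y$ from (3.4). They satisfy (3.3). End the chain at $k$ with $\xi=1$, so that $\eta=0$. Then

$$N_jx_0\le N_jD_j+1=\cosh^2j\tau,\qquad g(1-g)N_k/N_j\le\cosh^2(k-j)\tau,$$

the latter by the second formula in (3.6). Consequently

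$$\frac{|e^k|^2}{|e^0|^2}=\frac{1-\gamma g}{N_kx_0}\ge\frac{\Gamma}{\cosh^2j\tau\,\cosh^2(k-j)\tau}.$$

This is the lower bound. The limit follows on taking $j=\lfloor k/2\rfloor$. ∎

It remains to find $W_k$ itself. Let $h=\cosh2\tau=1+2s^2$. For real $\omega$ define

$$M_0=0,\qquad M_1=1,\qquad M_{j+1}+M_{j-1}=\frac{2(h+\omega)M_j}{1-\omega^2M_j^2}.\tag{4.11}$$

Call $\omega$ *admissible* if $|\omega M_j|<1$ for $1\le j<k$. For such $\omega$ put

$$\sigma_j=\tfrac12(M_{j+1}-M_j-1-\omega M_jM_{j+1}).$$

**Theorem 4.4**

*For every $k\ge1$, $W_k^2$ is the maximum of the right side of (4.9) over admissible $\omega$ and $0<\xi\le1$, where*

$$\mu=\frac1{M_k}\sum_{j=1}^{k-1}\sigma_j,\qquad B=M_k\Bigl(s^2+\sum_{j=1}^{k-1}\frac{\sigma_j}{M_jM_{j+1}}\Bigr),\qquad \eta=\frac{\xi(1-\xi)}{s^2+\xi}.\tag{4.12}$$

*The worst case is attained by a tridiagonal system of order at most $k+2$.*

**Proof**

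*The last step.* Suppose a chain continues past $k$, and let $\lambda/N_k\ge0$ be its unmarked coordinate at $k+1$. By (3.3),

$$(\xi-\lambda)(1-\xi-\eta)=s^2(\lambda+\eta),$$

so $\eta\le\xi(1-\xi)/(s^2+\xi)$. If the chain ends at $k$, then $\eta=0$ and the same bound holds.

Every chain ending at $k$ can be completed so that equality holds: stop if $\xi=1$, and otherwise add one step with $\lambda=0$. Since (4.9) does not decrease with $\eta$, $W_k^2$ is its supremum over chains ending at $k$, with $\eta$ as in (4.12).

*Existence of a maximizer.* Normalize a maximizing sequence by $N_k=1$. The numerator of (4.9) is at most $1$ and $W_k>0$, so $x_0$ is bounded. So is $y_1\le x_0/s^2$. A limit point satisfies (3.3) with all $x_j+y_j\ge1$, and hence has positive decrements. It has $\xi>0$, since the numerator vanishes at $\xi=0$. It is therefore a maximizing chain.

*Stationarity.* Rescale this chain so that $N_1=1$. With $(x_k,y_k)$ fixed, the numerator of (4.9) minus $W_k^2$ times the denominator is affine in $(D_k,m_k)$, with a negative coefficient of $D_k$. It is never positive, and it vanishes at our chain. So for some real $\omega$, our chain minimizes $D_k+\omega m_k$ among chains with the same last pair.

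Fix $1\le j<k$ and write

$$N=N_j,\quad N'=N_{j+1},\quad \psi=1+\omega NN',\quad t=(l_{j+1}-l_j)-(m_{j+1}-m_j).$$

By (3.3) and (3.4),

$$t^2=N^2+N'^2-2hNN',\qquad m_{j+1}-m_j=NN'(D_{j+1}-D_j)=\tfrac12(N'-N-t).\tag{4.13}$$

Conversely, any point $(N,t)$ of this conic with $0<N<N'$ gives a valid step. The step contributes $(N'-N-t)\psi/(2NN')$ to $D_k+\omega m_k$. Comparison with $(N,-t)$ shows that $t\psi\ge0$.

Now move $(N,t)$ along the conic with velocity $(t,\,N-hN')$. Keep the later steps and rescale the earlier ones, so that $ND_j$ and $m_j/N$ stay constant. The derivative of $D_k+\omega m_k$ must vanish. Multiplied by $-2N^2N'$, this condition is

$$2NN't(D_j-\omega m_j)+N(t+N-hN')\psi+(N'-N-t)t=0.$$

Put

$$\Pi_i=1+\omega N_i^2+2N_i(D_i-\omega m_i),\qquad X=N'-hN,\qquad Y=hN'-N.$$

Since $t^2=N'X-NY$, the condition becomes

$$t\,\Pi_j=X+\omega N^2Y.\tag{4.14}$$

From (4.13) we also have

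$$N\Pi_{j+1}=N'\Pi_j-t(1-\omega NN'),\tag{4.15}$$

and combining these gives

$$t\,\Pi_{j+1}=Y+\omega N'^2X.\tag{4.16}$$

*A conserved quantity.* Let

$$H_i=\frac{\Pi_i^2-(1+\omega N_i^2)^2}{4s^2N_i^2}-\omega .$$

Square (4.14) and (4.16), and use

$$X^2-t^2=4s^2c^2N^2,\qquad Y^2-t^2=4s^2c^2N'^2,\qquad XY-t^2=2s^2t^2+4s^2c^2NN'.$$

The result is

$$t^2H_j=c^2\psi^2=t^2H_{j+1}.$$

If $t\ne0$, then $H_{j+1}=H_j$. If $t=0$, then $\psi=0$, so $(1+\omega N^2)/N=-(1+\omega N'^2)/N'$. Also $\Pi_j/N=\Pi_{j+1}/N'$ by (4.15), and again $H_{j+1}=H_j$.

From $N_1=1$, $D_1=s^2$ and $m_1=0$ we get $H_1=c^2$. Thus $t^2=\psi^2$ at every step, and $t\psi\ge0$ gives $t=\psi$.

*The recurrence.* We have shown that

$$N^2+N'^2-2hNN'=(1+\omega NN')^2$$

for consecutive terms, and this also holds for $(N_0,N_1)=(0,1)$. So $N_{j-1}$ and $N_{j+1}$ are both roots of

$$(1-\omega^2N_j^2)Z^2-2(h+\omega)N_jZ+N_j^2-1 .$$

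At the intermediate point $Z=N_j$ this polynomial equals $-4s^2N_j^2-(1+\omega N_j^2)^2<0$. Its leading coefficient is therefore positive, and the sum of its roots gives (4.11). Hence $\omega$ is admissible and $N_j=M_j$. Now (4.13) yields (4.12).

Conversely, let $\omega$ be admissible. By induction, $M_{j-1}<M_j$, and $M_{j-1}$ is a root of the same polynomial with $M_j$ in place of $N_j$. The other root is $M_{j+1}$, which exceeds $M_j$ because the polynomial is negative at $M_j$. The steps with $t=\psi$ are thus valid, and each $\xi\in(0,1]$ gives a chain.

After completion as in the first part of the proof, Theorems 3.1 and 3.2 realize this chain by a tridiagonal system of order at most $k+2$. ∎

## 5. The Case with General Symmetric Part

Let the matrix of the system be $P+Q$, with $P$ real symmetric positive definite and $Q$ real skew-symmetric. The method is then (2.1) applied in the variable $P^{1/2}w$, with $S=P^{-1/2}QP^{-1/2}$. Strikewise implementation is not needed here; Strikwerda (1981, section 5) shows how to carry the method out with one solve with $P$ per step.

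**Theorem 5.1**

*If the spectral radius of $P^{-1}Q$ is at most $\Lambda$, the results of sections 2–4 hold with $|e^k|^2$ replaced by $(e^k,Pe^k)$ and $|r^k|^2$ replaced by $(r^k,P^{-1}r^k)$. The assertions of attainment at step $k$ hold for every fixed $P$ of order at least $k+2$.*

**Proof**

The transformed error and residual are $P^{1/2}e^k$ and $P^{-1/2}r^k$. To transfer an extremal example, border $S$ and $r^0$ with zeros, and take $Q=P^{1/2}SP^{1/2}$ with initial residual $P^{1/2}r^0$. ∎

## 6. Numerical Examples

Table I compares the constant in (1.3) with the sharp asymptotic constant. The entries are evaluations of the formulas above.

**Table I: Constants multiplying $\rho^k$ in the error estimates**

| $\Lambda$ | 1 | 3 | 10 | 100 |
|---|---|---|---|---|
| $1+\sqrt{1+\Lambda^2}$ | 2.414 | 4.162 | 11.05 | 101.0 |
| $C(\Lambda)$ | 1.755 | 1.579 | 1.543 | 1.540 |

The residual bound (1.2) does not itself hold for the error. Take $\Lambda=1$, $n=3$, $a_1=a_2=1/\sqrt2$ and $r^0=\sqrt2\,q_0$. This is the case $k=2$, $\omega=0$, $\xi=1$ of (4.12). The squared residual norms are $2,\ 2/3,\ 1/6$, and the squared error norms are $3/2,\ 7/18,\ 5/36$. Thus $|e^2|/|e^0|\approx0.304$, while the factor in (1.2) is about $0.293$ and that in (4.7) is $1/3$.

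In his experiments Strikwerda observed that the error norms decreased monotonically. His tabulated relative errors also lie below $2\rho^k/(1+\rho^{2k})$ for both parities of $k$. Theorems 2.1 and 4.3 show that in exact arithmetic both properties hold for every system (1.1).

## REFERENCES

[1] N. I. Akhiezer (1965), *The Classical Moment Problem*, Oliver and Boyd, Edinburgh.

[2] S. C. Eisenstat (1983), A note on the generalized conjugate gradient method, SIAM J. Numer. Anal., 20, pp. 358–361.

[3] R. Freund and S. Ruscheweyh (1986), On a class of Chebyshev approximation problems which arise in connection with a conjugate gradient type algorithm, Numer. Math., 48, pp. 525–542.

[4] A. Greenbaum, V. Pták and Z. Strakoš (1996), Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl., 17, pp. 465–469.

[5] C. Güdücü, J. Liesen, V. Mehrmann and D. B. Szyld (2022), On non-Hermitian positive (semi)definite linear algebraic systems arising from dissipative Hamiltonian DAEs, SIAM J. Sci. Comput., 44, pp. A2871–A2894.

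[6] M. R. Hestenes and E. Stiefel (1952), Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards, 49, pp. 409–436.

[7] A. J. Higgins, L. O. Reed and D. B. Szyld (2026), Near-optimal convergence of Widlund's method and numerical exploration of different implementations, arXiv:2611.23829.

[8] E. M. McMillan (1971), A problem in the stability of periodic systems, in *Topics in Modern Physics*, Colorado Associated University Press, Boulder, pp. 219–244.

[9] D. Rapoport (1978), *A Nonlinear Lanczos Algorithm and the Stationary Navier–Stokes Equation*, Ph.D. thesis, New York University.

[10] J. C. Strikwerda (1981), A generalized conjugate gradient method for non-symmetric systems of linear equations, MRC Technical Summary Report 2290, University of Wisconsin–Madison.

[11] D. B. Szyld and O. B. Widlund (1993), Variational analysis of some conjugate gradient methods, East-West J. Numer. Math., 1, pp. 51–74.

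[12] H. S. Wall (1948), *Analytic Theory of Continued Fractions*, Van Nostrand, New York.
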